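# Prescribing the update parameters for which a kernel-based full-Newton step infeasible interior-point algorithm succeeds

Claude

*Autonomous unpublished manuscript*

**Abstract** Guerdouh, Chikouche and Kheirfam proved that their full-Newton step infeasible interior-point algorithm for linear optimization, based on a hyperbolic kernel function, works with a barrier update parameter θ of order 1/n. Their experiments use values between 0.4 and 0.7. We study the set of all θ for which the algorithm succeeds on a given problem, meaning that it stops and keeps every iterate positive. Let U be a finite union of open intervals whose closures are disjoint and lie in (0,1). For every large n we construct a problem with n variables and three constraints on which, among the values θ ≥ C/n, exactly those in U succeed. Here C depends only on U. We also run the algorithm as it is stated, without a sign test. For any two disjoint compact subsets of (0,1), there is a problem on which it approaches the optimum for θ in the first and a non-optimal vertex for θ in the second. In both cases it meets its stopping criterion, with at most two centering steps per main iteration. The sizes of the examples are not estimated.

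**Keywords** Linear optimization · Infeasible interior-point methods · Kernel function · Full-Newton step · Lower bound

**MSC Classification** 90C05 · 90C51

## 1 Introduction

We consider the linear optimization (LO) problem and its dual,

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$.

Infeasible interior-point methods (IIPMs) go back to Lustig [8]. Roos [10] gave an IIPM that takes only full Newton steps, and simplified it in [11]. Each main iteration multiplies the residuals and the barrier parameter by a fixed factor $1-\theta$. Liu et al. [7] and Kheirfam and Haghighi [6] derived the feasibility step from other kernel functions (KFs).

Guerdouh, Chikouche and Kheirfam [5] used a KF with a hyperbolic barrier term. Their analysis covers $\theta=1/(5\sqrt2\,n)$ and, its estimates being monotone in $\theta$, every smaller value. Their numerical tests use $\theta\in\{0.4,0.5,0.6,0.7\}$. The safe range of $\theta$ for related methods is still being explored by experiment [13].

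On the negative side, Gu and Roos [4] showed that the quantity $\bar\kappa(\xi)$ governing the analyses of [5, 10] can have order $\sqrt n$. Hence the order $1/n$ cannot be raised by a better estimate of that quantity. This is the closest earlier result known to us. For affine scaling methods, long steps are known to cause nonconvergence or chaos [1, 9].

The gap between the theory and the tests of [5] raises a question about individual problems. If the algorithm succeeds for some large $\theta$, what follows for other values? One might expect the successful values to form an interval, so that a successful test would certify all smaller steps. We show that above the order $1/n$ there is no such principle.

- Above $C/n$, the set of successful values can be exactly any prescribed finite union of open intervals with disjoint closures in $(0,1)$. Three constraints suffice, for all large $n$, and $C$ depends on the prescribed set (Theorem 3.7).
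- The algorithm of [5] contains no sign test. On one problem it can be correct on a prescribed compact set of values of $\theta$, and stop normally near a non-optimal vertex on a second, disjoint compact set (Theorem 3.9).

All our examples satisfy the hypotheses of [5, Theorem 3.16]. We borrow the use of repeated constraints to steer a central path from Deza et al. [3]. The branches of the central curve outside the positive orthant were studied by De Loera et al. [2], and jumping between branches is a familiar hazard in homotopy continuation [12].

Throughout, $e$ is the all-one vector, and products, quotients and functions of vectors are taken componentwise. Arithmetic is exact.

Section 2 recalls the algorithm. Section 3 contains the constructions and proofs. Section 4 specializes them to the values tested in [5], and Section 5 concludes.

## 2 Preliminaries

The algorithm starts from $x=s=\xi e$, $y=0$, where $\|x^*+s^*\|_\infty\le\xi$ for some optimal solution. We take $\xi=1$ and, as in [5], the threshold $\tau=1/16$. The barrier parameter then equals the residual factor $\nu\in(0,1]$, and the iterates satisfy

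$$Ax=(1-\nu)b+\nu Ae,\qquad A^Ty+s=(1-\nu)c+\nu e.\tag{1}$$

Put $w=xs/\nu$ and $v=\sqrt w$. The proximity measure is

$$\delta=\frac12\|v^{-1}-v\|=\frac12\Big(\sum_i\frac{(1-w_i)^2}{|w_i|}\Big)^{1/2}.$$

If some $w_i<0$, the last expression is the value obtained with complex square roots. If some $w_i=0$, we set $\delta=\infty$. In both cases $\delta\ge1>\tau$, which is all that we use.

The KF of [5] has derivative $\psi'(t)=t/2-\sinh(1)/(2\sinh t)$. Write $\lambda=1-\theta$. In a main iteration that starts at the value $\nu$, each step computes the point satisfying (1), with $\lambda\nu$ in place of $\nu$, and

$$sx^++xs^+=xs+\nu T,\qquad T=\begin{cases}w-v\psi'(v)&\text{in the feasibility step},\\ \lambda e&\text{in a centering step}.\end{cases}\tag{2}$$

**Algorithm 1** ([5])

```
Input: θ ∈ (0,1), ε ∈ (0,1]
x := e; y := 0; s := e; ν := 1
while max{xᵀs, ‖b − Ax‖, ‖c − Aᵀy − s‖} ≥ ε
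    take a feasibility step
    ν := (1 − θ)ν
    while δ > τ
        take a centering step
```

We say that the algorithm *succeeds* if it stops and every iterate has $x>0$ and $s>0$. For a given problem and $\epsilon$, let $S$ be the set of $\theta\in(0,1)$ for which it succeeds.

We use only the following property of the KF. Our results therefore hold for every KF that shares it, including the logarithmic one.

**Lemma 2.1** (Lemma 3.6 in [5]) *For all $t>0$, $|\psi'(t)|\le|t-1/t|$.*

**Lemma 2.2** *Suppose that $\delta\le\tau$, and let $T$ belong to the feasibility step.*

1. *We have $7/8\le w_i\le8/7$ and $3/4\le T_i\le9/7$.*
2. *If the value $w_i$ occurs in at least $K$ coordinates, then $w_i$ and $T_i$ are $1+O(K^{-1/2})$.*
3. *If the points before and after the feasibility step are positive, then $x^+<3x$.*

*Proof* We have $w>0$ and $\sum_i(1-w_i)^2/w_i\le1/64$. Lemma 2.1 gives $|T_i-w_i|\le|w_i-1|$. This proves items 1 and 2. Item 3 follows from $x^+/x+s^+/s=e+T/w<3e$. □

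In particular, $\frac78n\nu\le x^Ts\le\frac87n\nu$ at the start of a main iteration. So the algorithm stops whenever all its steps are defined and all its inner loops end.

## 3 Analysis of the algorithm on layered problems

We first describe problems on which a main iteration can be computed almost explicitly. We then use them to prescribe $S$, and finally to steer the algorithm to a wrong vertex.

### 3.1 Technical lemmas

The variables come in groups, each of which is called basic or nonbasic. Group $i$ has a multiplicity $m_i$ and a number $\gamma_i\in(0,1]$. Let $M$ be a matrix indexed by the groups, with $m_iM_{ij}=-m_jM_{ji}$, and with $M_{ij}=0$ when $i$ and $j$ are of the same kind. Consider

$$\min\sum_{i\text{ nonbasic}}\gamma_i\sum_{k=1}^{m_i}x_{i,k}\quad\text{s.t.}\quad x_{j,l}-\sum_{i\text{ nonbasic}}\frac{M_{ji}}{m_i}\sum_{k=1}^{m_i}x_{i,k}=\gamma_j,\quad x\ge0,\tag{3}$$

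with one constraint for each basic $j$ and each $l\le m_j$. The basic groups form a primal and dual nondegenerate optimal basis. Thus the optimal solution is unique, its value is $0$, and $\|x^*+s^*\|_\infty\le1$.

By symmetry, the iterates are constant on each group. Write $(p_i,u_i)=(x_i,s_i)$ for a basic group and $(p_i,u_i)=(s_i,x_i)$ for a nonbasic one. Eliminating $y$ from (1) gives

$$p_i=\sigma_i(\nu)+\sum_jM_{ij}(u_j-\nu),\qquad \sigma_i(\nu):=\nu+(1-\nu)\gamma_i.\tag{4}$$

A step is therefore a linear system for $u^+$ with the *Newton matrix* $\operatorname{diag}(p)+\operatorname{diag}(u)M$. On vectors whose sum over each group is zero, the unreduced system acts as multiplication by $p$. So the unreduced system is nonsingular if the Newton matrix is nonsingular and $p_i\ne0$ whenever $m_i>1$.

Let $K$ be a large integer. A *source* is a nonbasic group with $\gamma_i<1$ and $K\le m_i\le K^2$. A *receiver* is a basic group with $m_j\le K$. A receiver $j$ is coupled to sources of multiplicity $Km_j$ by

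$$M_{ji}=\alpha_{ji},\qquad M_{ij}=-\alpha_{ji}/K,\qquad \sum_i\alpha_{ji}=0.$$

Its *signal* is the function $g_j(\nu)=\sum_i\alpha_{ji}/\sigma_i(\nu)$.

**Lemma 3.1** *Let $q$ be a polynomial with $q(0)=0$, and take more than $\deg q$ distinct numbers $\gamma_i\in(0,1)$. Then $q(1-\nu)/\prod_i\sigma_i(\nu)$ is a signal. Every $C^1$ function on $[0,1]$ that vanishes at $1$ is a $C^1$ limit of signals with rational parameters.*

*Proof* The $\sigma_i$ have distinct roots, so partial fractions give the required form. Evaluation at $\nu=1$ shows that the coefficients sum to zero. As all $\gamma_i\to1$, the denominator tends to $1$ in $C^1[0,1]$. The last claim now follows from the Weierstrass theorem. □

In our problems, (4) will take the *layered* form

$$\begin{aligned}p_i&=\sigma_i(\nu)+K^{-1}\ell_i(\nu,u)&&\text{for sources},\\ p_j&=\sigma_j(\nu)+\textstyle\sum_i\alpha_{ji}u_i+K^{-1}\ell_j(\nu,u)&&\text{for receivers},\\ p_k&=\ell_k(\nu,u)&&\text{for at most two further variables}.\end{aligned}\tag{5}$$

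The number of groups, the $\gamma_i$ and the $\alpha_{ji}$ in (5) do not depend on $K$. The functions $\ell$ are affine, with coefficients bounded independently of $K$.

Consider a main iteration starting at $\nu$, and put $z=u/\nu$ throughout it. Call its starting point *regular* if $\delta\le\tau$ and $\|z\|_\infty\le4/\min_i\gamma_i$. The initial point is regular. Superscripts $(0),(1),(2),(3)$ denote the starting point and the results of the feasibility step and of two centering steps, whether or not the inner loop would end earlier. By (2),

$$p^{(l)}z^{(l+1)}=T^{(l)}+z^{(l)}\big(p^{(l)}-p^{(l+1)}\big),\qquad T^{(1)}=T^{(2)}=\lambda e.\tag{6}$$

The *ideal iteration* has the same $z^{(0)}$ and the same $T^{(l)}$, but omits the terms of (5) with the factor $K^{-1}$.

In the next two lemmas the starting point is regular and $K\to\infty$. All estimates are uniform in that point, in $\nu\in(0,1]$, and in $\theta$ from a fixed compact subset of $(0,1)$.

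**Lemma 3.2** *In the ideal iteration, every source has $p_i\ge\gamma_i$ and $z_i\ge\lambda-o(1)$. Every receiver has $p_j^{(3)}=p_j^{(2)}$ and, up to $o(1)$,*

$$\begin{aligned}p_j^{(0)}&=\sigma_j(\nu)+\nu g_j(\nu),\\ p_j^{(1)}&=\sigma_j(\lambda\nu)+\nu g_j(\nu)-\theta\nu^2g_j'(\nu),\\ p_j^{(2)}&=\sigma_j(\lambda\nu)+\lambda\nu g_j(\lambda\nu).\end{aligned}\tag{7}$$

*Proof* A source has $p_i^{(0)}=\sigma_i(\nu)$ and $p_i^{(l)}=\sigma_i(\lambda\nu)$ for $l\ge1$. Lemma 2.2 gives $z_i^{(0)}=1/\sigma_i(\nu)+o(1)$ and $T_i^{(0)}=1+o(1)$. Hence, by (6),

$$z_i^{(1)}=\frac1{\sigma_i(\nu)}+\frac{\theta\nu(1-\gamma_i)}{\sigma_i(\nu)^2}+o(1),\qquad z_i^{(2)}=z_i^{(3)}=\frac{\lambda}{\sigma_i(\lambda\nu)}.\tag{8}$$

Substitute these values in the second line of (5), and use $(1/\sigma_i)'=-(1-\gamma_i)/\sigma_i^2$. □

**Lemma 3.3** *As long as the Newton matrices of the ideal iteration have uniformly bounded inverses, the true steps are defined for large $K$, and the true and ideal values of $(p,z)$ differ by $O(1/K)$. Moreover:*

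1. *at iterate $(3)$, the sources and receivers contribute $o(1)$ to $\delta^2$;*
2. *if $\nu=1$, then $\delta>\tau$ at iterate $(1)$ for large $K$.*

*Proof* By induction on $l$, the true and ideal linear systems for $z^{(l+1)}$ have bounded coefficients that differ by $O(1/K)$. This proves the first claim.

After a centering step, $w-e=\Delta p\,\Delta z/\lambda$. In the last ideal step, $\Delta p_i=\Delta z_i=0$ for sources and $\Delta p_j=0$ for receivers. Thus the true iterate $(3)$ has $w_i-1=O(K^{-2})$ and $w_j-1=O(K^{-1})$. The multiplicities are at most $K^2$ and $K$ respectively, which gives item 1.

If $\nu=1$, then by (8) a source at iterate $(1)$ has
$$w_i=\frac{1-\theta^2(1-\gamma_i)^2}{\lambda}+o(1)\ge1+\theta-o(1).$$
Lemma 2.2(2) now gives item 2. □

The ideal Newton matrix is block triangular. Its diagonal consists of the values of $p$ at the sources and receivers, and one block for the further variables. To apply Lemma 3.3, it is therefore enough to keep $p$ away from zero at the receivers and to bound the inverse of that last block.

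### 3.2 Prescribing the successful parameters

Fix $r\ge1$ and $0<\theta_1<\dots<\theta_{2r}<1$, and let

$$U=(\theta_1,\theta_2)\cup(\theta_3,\theta_4)\cup\dots\cup(\theta_{2r-1},\theta_{2r}).$$

Put $\theta_0=\theta_1/4$, $\nu_*=1-2\theta_0$ and $\omega=(1+\nu_*)/2$. Choose $h$ and $\bar\theta$ with $\theta_{2r}<1/h<\bar\theta<1$. We next choose a small $\epsilon_1>0$ depending on these numbers, then the signals, and finally $K$.

There are three receivers, numbered $0,1,2$, each of multiplicity one. Receiver $0$ has $\gamma_0=1$ and its own sources, so it lies in a direct summand of the problem. Let $H(\theta)$ be the value of $u_0$ after the first feasibility step and one centering step.

**Lemma 3.4** *There is a signal $g_0$ with $g_0'(1)=0$ and $\|g_0-1\|_{C^1[0,1-\theta_1]}\le\epsilon_1$ that has the following property. For large $K$, its coefficients can be changed by $O(1/K)$, keeping their sum zero, so that $H>0$ on $U$ and $H\le0$ on $[\theta_0,\bar\theta]\setminus U$.*

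*Proof* For a large integer $D$, let

$$f(\theta)=(1+a\theta)(1-\theta/2)^D\prod_{k=0}^{2r}(1-\theta/\theta_k),\qquad a=\frac D2+\sum_{k=0}^{2r}\frac1{\theta_k}.$$

Then $f(0)=1$ and $f'(0)=0$, so $1-f=\theta^2q_0(\theta)$ for a polynomial $q_0$. The zeros of $f$ in $[0,1]$ are $\theta_0,\dots,\theta_{2r}$, and they are simple. Fix $D$ so that $\|f\|_{C^1[\theta_1,1]}<\epsilon_1/2$.

Take $D+2r+3$ sources with distinct $\gamma_i$, and put $Q(\theta)=\prod_i\sigma_i(1-\theta)$. Add to $q_0$ a polynomial of degree at most $2r$ so that the sum $q$ satisfies $\theta_k^2q(\theta_k)=Q(\theta_k)$ for $0\le k\le2r$. By Lemma 3.1, the formula

$$g_0(1-\theta)=\theta^2q(\theta)/Q(\theta)$$

defines a signal, and $g_0'(1)=0$. As the $\gamma_i$ tend to $1$, the function $1-g_0(1-\theta)$ tends to $f$ in $C^1[0,1]$. Fix the $\gamma_i$ so close to $1$ that the stated norm bound holds and that this function has only the zeros $\theta_k$, all simple.

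Now regard $\chi=1/K$ as a real parameter and $q$ as a variable. At $\chi=0$, the two Newton matrices that determine $H$ are triangular with positive diagonal. Hence $H$ is a smooth function of $(\theta,q,\chi)$ near $[0,\bar\theta]\times\{q\}\times\{0\}$. At $\chi=0$ and $\nu=1$, formulas (7) are exact, and (6) gives

$$H(\theta,q,0)=(1-\theta)\big(1-\theta^2q(\theta)/Q(\theta)\big).$$

The derivative of $(H(\theta_k,q,0))_{k=0}^{2r}$ with respect to the $2r+1$ lowest coefficients of $q$ is a Vandermonde matrix with rescaled rows, so it is invertible. The implicit function theorem gives $q_\chi=q+O(\chi)$ with $H(\theta_k,q_\chi,\chi)=0$ for all $k$.

By $C^1$ convergence, for small $\chi$ these are the only zeros in $[0,\bar\theta]$, and each is a sign change. Since $H(0)>0$, the signs are as claimed. □

We use these corrected coefficients. In (5), the correction is absorbed by $K^{-1}\ell_0$.

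Receivers $1$ and $2$ share a second family of sources. They have $\gamma_1=1$ and $\gamma_2=1/2$, and coefficients $\alpha_i$ and $\omega\alpha_i$. Their signals are thus $g$ and $\omega g$. By Lemma 3.1 we can choose $g$ with

$$\|g\|_{C^1[0,1-\theta_1]}\le\epsilon_1,\qquad |g'(1)+h|\le\epsilon_1,\qquad \nu g(\nu)\le-2\ \text{ for }|\nu-\nu_*|\le\theta_0.\tag{9}$$

Indeed, the three conditions concern disjoint closed sets.

Let $J$ be the number of source groups introduced so far. Given a large $n$, put $K=\lfloor(n-3)/(J+1)\rfloor$ and add one uncoupled source of multiplicity $n-3-JK$. Problem (3) now has $n$ variables and three constraints.

**Lemma 3.5** *If $\epsilon_1$ is small and $n$ is large, Algorithm 1 succeeds for every $\theta\in U$, with at most two centering steps per main iteration.*

*Proof* Each main iteration starts at $\nu=1$ or at some $\nu\le1-\theta_1$. Suppose that its starting point is regular. By (7), the ideal triples $(p_j^{(0)},p_j^{(1)},p_j^{(2)})$ are as follows, up to $O(\epsilon_1)+o(1)$. The constants in $O(\epsilon_1)$ are absolute.

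| $j$ | $\nu=1$ | $\nu\le1-\theta_1$ |
|---|---|---|
| 0 | $(1,\ 1,\ 1+\lambda)$ | $(1+\nu,\ 1+\nu,\ 1+\lambda\nu)$ |
| 1 | $(1,\ 1+h\theta,\ 1)$ | $(1,\ 1,\ 1)$ |
| 2 | $(1,\ \sigma_2(\lambda)+\omega h\theta,\ \sigma_2(\lambda))$ | $(\sigma_2(\nu),\ \sigma_2(\lambda\nu),\ \sigma_2(\lambda\nu))$ |

All entries lie in $[1/2,2]$. So Lemma 3.3 applies, and by (6) the receivers' values of $z$ are bounded by an absolute constant. The sources stay positive by Lemma 3.2. It remains to check that $z_j>0$ at the receivers.

In the last step, $z_j^{(3)}=\lambda/p_j^{(2)}+o(1)>0$. In an earlier step where the tabulated value does not increase and $z_j^{(l)}>0$, equation (6) gives
$$z_j^{(l+1)}\ge T_j^{(l)}/3-O(\epsilon_1)-o(1).$$
This is positive, because $T_j^{(l)}\ge\min\{3/4,1-\theta_{2r}\}$.

Increases occur only when $\nu=1$. For receivers $1$ and $2$ they occur in the feasibility step, where
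$$z_j^{(1)}=2-p_j^{(1)}\ge1-h\theta_{2r}-O(\epsilon_1)-o(1)>0.$$
For receiver $0$ the increase occurs in the first centering step, where the true value is $H(\theta)>0$.

By Lemma 3.3(1), the inner loop ends at iterate $(3)$ at the latest. Where it ends, $p_i\ge\gamma_i/2$ at the sources, $p_j\ge1/3$ at the receivers, and $u/(\lambda\nu)=w/p$. So the next starting point is regular, and induction completes the proof. □

A run with a small $\theta$ cannot step over the values of $\nu$ near $\nu_*$. This makes it fail.

**Lemma 3.6** *There is a constant $C$, independent of $n$ and $\epsilon$, such that for large $n$ Algorithm 1 does not succeed for any $\theta\in[C/n,\theta_0]$.*

*Proof* By (4), every iterate satisfies

$$p_2-\omega p_1=(\nu-\nu_*)/2,\tag{10}$$

where $\nu$ is its current residual factor.

Consider a positive iterate with $\delta\le\tau$ and $|\nu-\nu_*|\le\theta_0$. The sources of receivers $1$ and $2$ have $p_i=\sigma_i(\nu)-\alpha_iY/K$, where $Y=u_1-\nu+\omega(u_2-\nu)$. Therefore

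$$p_1=1+\nu\sum_i\frac{\alpha_iw_i}{\sigma_i(\nu)-\alpha_iY/K},\qquad w_i=1+o(1).$$

By (9), there is a $\zeta>0$ such that, for large $K$, the inequality $|Y|\le\zeta K$ would force $p_1<0$. Since $Y>-2$, we conclude that $Y>\zeta K$, and so $\max\{u_1,u_2\}>\zeta K/2$. As $p_ju_j\le8/7$, this gives

$$\min\{\omega p_1,p_2\}\le d:=3/(\zeta K).\tag{11}$$

Suppose that the algorithm succeeds for some $\theta\le\theta_0$. Let $\nu\ge\nu_*>\nu'=\lambda\nu$ be consecutive values of the residual factor. Both are within $\theta_0$ of $\nu_*$, and $\nu'>1/4$. A main iteration is executed from each of them, because $x^Ts\ge7n/32>\epsilon$ there.

At the start of the first of these iterations, (10) and (11) give $\omega p_1\le d$. After its feasibility step, $\omega p_1<3d$ by Lemma 2.2(3). Since $p_2>0$, equation (10) yields $(\nu_*-\nu')/2<3d$.

At the start of the second, (10) and (11) give $p_2\le d$, and hence $\omega p_1<4d$. After its feasibility step, the same argument yields $(\nu_*-\lambda\nu')/2<12d$.

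Thus $\theta\nu'<24d$, so $\theta<288/(\zeta K)$. Since $n\le(J+2)K$ for large $n$, we may take $C=288(J+2)/\zeta$. □

We can now state the first main result.

**Theorem 3.7** *Let $U$ be a nonempty finite union of open intervals whose closures are pairwise disjoint and lie in $(0,1)$. There are constants $C$ and $n_0$, depending only on $U$, with the following property. For every $n\ge n_0$ there is an LO problem with real data, $n$ variables, three constraints and a unique optimal solution, satisfying $\|x^*+s^*\|_\infty\le1$, such that*

$$S\cap[C/n,1)=U\qquad\text{for every }\epsilon\in(0,1].$$

*For $\theta\in U$, each main iteration uses at most two centering steps.*

*Proof* Take $n_0$ so large that $C/n_0\le\theta_0$. By Lemmas 3.5 and 3.6, it remains to show failure for $\theta\in[\theta_0,1)\setminus U$.

The first feasibility step is linear in $\theta$, because $v=e$ there. For $\theta=\bar\theta$ it gives $u_1=1-h\bar\theta+O(\epsilon_1)+o(1)<0$. Hence it gives $u_1<0$ for every $\theta\ge\bar\theta$.

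Let $\theta\in[\theta_0,\bar\theta]\setminus U$, and suppose that the first feasibility step gives a positive point. Its ideal Newton matrix is triangular with unit diagonal, so Lemma 3.3(2) shows that a centering step follows. That step produces $u_0=H(\theta)\le0$ by Lemma 3.4. □

### 3.3 Termination at a wrong vertex

Algorithm 1 does not inspect signs, so a loss of positivity need not interrupt it. We now make the loss permanent for prescribed values of $\theta$.

Let $G$ and $W$ be disjoint compact subsets of an interval $[\theta_-,\theta_+]\subset(0,1)$. We begin with two variables, now numbered $1$ and $2$, subject to

$$x_1+\eta x_2=1+\eta\nu,\qquad s_2-\eta s_1=1-\eta\nu+E.\tag{12}$$

Here $\eta>0$ is small, and $E$ is an input that takes a value $E^{(l)}$ at each iterate. We use two sets of coordinates $(p_1,u_1,p_2,u_2)$.

*Chart I* is $(x_1,s_1,s_2,x_2)$. In it, (12) reads
$$p_1=1-\eta(u_2-\nu),\qquad p_2=1+\eta(u_1-\nu)+E.$$

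*Chart II* is $(-\eta s_1,\,-x_1/\eta,\,\eta x_2,\,s_2/\eta)$. In it, (12) reads
$$p_1=1-\eta(u_2+\nu)+E,\qquad p_2=1+\eta(u_1+\nu).$$

In both charts $p_ku_k=x_ks_k$, and the steps are given by (6).

**Lemma 3.8** *There are a rational $\eta\in(0,1/2)$, a number $\zeta>0$ and a continuous function $\Pi:W\to\mathbb R$ such that the following hold for the pair (12) alone, with uniformly bounded inverses of the Newton matrices.*

1. *In either chart, let $\nu\in(0,1]$, $\theta\in G\cup W$, $z^{(0)}\in[\frac12,2]^2$, $T^{(0)}\in[\frac34,\frac97]^2$ and $|E^{(l)}|\le\zeta$ for all $l$. Then all four iterates have $\|p-e\|_\infty\le1/4$ and $z\ge\frac12(1-\theta_+)e$. At iterate $(3)$, $\delta\le\tau/2$.*
2. *In chart I, let $\nu=1$, $\theta\in W$ and $z^{(0)}=T^{(0)}=e$. Suppose that $|E^{(2)}-\Pi(\theta)|\le\zeta$, and $|E^{(l)}|\le\zeta$ for $l\ne2$. Then $x_2s_2\le-1$ at iterate $(2)$. At iterate $(3)$ we have $\delta\le\tau/2$, and $\|p-e\|_\infty\le1/4$ in chart II.*

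*Proof* Set $\eta=0$ and $E=0$ in the equations of either chart. Then $p^{(l)}=e$, $z^{(1)}=T^{(0)}$ and $z^{(2)}=z^{(3)}=\lambda e$, and all Newton matrices are the identity. The equations depend continuously on all parameters, including at $\nu=0$. Item 1 follows by compactness for all small $\eta$ and $\zeta$.

For item 2, first let $E^{(0)}=E^{(1)}=0$. Then $(x^{(1)},s^{(1)})=(e,e)+O(\eta)$. Put

$$\rho=\frac{1+\eta\lambda}{1-\eta\lambda},\qquad \bar x=\Big(-\eta\lambda\rho,\ \frac\rho\eta\Big),\qquad \bar s=\Big(-\frac1{\eta\rho},\ \frac{\eta\lambda}\rho\Big).$$

The point $(\bar x,\bar s)$ satisfies (12) with $\nu=\lambda$ and $E=0$, and $\bar x\bar s=\lambda e$. In chart II it has $p=(1/\rho,\rho)$. Define

$$\tilde s=\frac{\lambda e+x^{(1)}s^{(1)}-\bar xs^{(1)}}{x^{(1)}},\qquad \Pi(\theta)=\tilde s_2-\eta\tilde s_1-1+\eta\lambda.$$

If $E^{(2)}=\Pi(\theta)$, then $(\bar x,\tilde s)$ solves the equations of the first centering step, so it is iterate $(2)$.

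We have $\tilde s_1=1+\lambda+O(\eta)$ and $\eta\tilde s_2=-1+O(\eta)$. Hence $\bar x_2\tilde s_2<-2$ for small $\eta$. The Newton matrix at this point has determinant

$$\bar x_1\tilde s_2+\eta^2\tilde s_1\bar x_2=\lambda+O(\eta)\ne0.$$

If $E^{(3)}=0$, then $(\bar x,\bar s)$ solves the equations of the second centering step, so it is iterate $(3)$. Fix $\eta$ small. Item 2 then follows, for small $\zeta$, from continuity and the compactness of $W$. □

**Theorem 3.9** *Let $G$ and $W$ be disjoint compact subsets of $(0,1)$. There is an LO problem with rational data, optimal value $0$ and a unique optimal solution, satisfying $\|x^*+s^*\|_\infty\le1$, with the following properties. For every $\theta\in G\cup W$ and $\epsilon\in(0,1]$, Algorithm 1 meets only nonsingular Newton systems, uses at most two centering steps per main iteration, and stops. Moreover:*

1. *if $\theta\in G$, it succeeds;*
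2. *if $\theta\in W$, the returned $s$ has a component at most $-1$, and as $\epsilon\to0$ the returned $x$ tends to a vertex of the feasible region of $(P)$ with objective value at least $2$.*

*Proof* *Construction.* Take $\eta,\zeta,\Pi$ from Lemma 3.8, and extend $\Pi$ by zero on $G$. The extension is continuous on $G\cup W$.

Since $0\notin G\cup W$, we can approximate $-\Pi(\theta)/(1+\theta)$ uniformly on this set by $\theta^2q(\theta)$, with $q$ a rational polynomial. Take $\deg q+3$ distinct small rationals $h_j\in(0,1/2)$ and expand

$$\phi(\theta)=\frac{\theta^2q(\theta)}{\prod_j(1+h_j\theta)}=\sum_j\frac{\beta_j}{1+h_j\theta}.$$

Because $\phi(0)=\phi'(0)=0$, a sufficiently good approximation gives

$$\sum_j\beta_j=\sum_j\beta_jh_j=0,\qquad |(1+\theta)\phi(\theta)+\Pi(\theta)|\le\zeta/2\ \text{ on }G\cup W.\tag{13}$$

Next choose $\epsilon_1>0$ small. By Lemma 3.1, choose a rational signal $g$ with $|g'(1)+1|\le\epsilon_1$ and $\|g\|_{C^1[0,1-\theta_-]}\le\epsilon_1$. The problem consists of:

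- the sources of $g$, each of multiplicity $K^2$;
- for each $h_j$, a receiver with $\gamma_j=1$, multiplicity $K$ and signal $h_jg$;
- a basic variable $1$ and a nonbasic variable $2$, distinct from the receivers, with $\gamma_1=\gamma_2=1$.

The remaining nonzero couplings are $M_{21}=-M_{12}=\eta$, $M_{2j}=\beta_j$ and $M_{j2}=-\beta_j/K$. The last two variables then satisfy (12) with $E=\sum_j\beta_ju_j$.

The pair acts on receiver $j$ through the term $-\beta_j(x_2-\nu)/K$. Here $x_2-\nu$ equals $u_2-\nu$ in chart I and $1/\eta+u_1$ in chart II. So the system has the form (5) in both charts.

*The input to the pair.* Consider the ideal iteration from a regular point. By (6), (7) and Lemma 2.2(2), the following values hold up to $O(\epsilon_1)+o(1)$.

If $\nu\le1-\theta_-$, each receiver has $p_j=1$ throughout, and $z_j$ takes the values $1,1,\lambda,\lambda$.

If $\nu=1$, then $p_j$ takes the values $1,\ 1+\theta h_j,\ 1,\ 1$, and $z_j$ takes the values

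$$1,\qquad 1-\theta h_j,\qquad \frac{\lambda+\theta h_j(1-\theta h_j)}{1+\theta h_j}=2-\theta h_j-\frac{1+\theta}{1+\theta h_j},\qquad\lambda.$$

All these numbers are positive and bounded away from zero. We have $E^{(l)}=\nu\sum_j\beta_jz_j^{(l)}$. By (13), for small $\epsilon_1$ and large $K$, we get $|E^{(2)}-\Pi(\theta)|\le\zeta$ when $\nu=1$, and $|E^{(l)}|\le\zeta$ in all other cases.

*The run for $\theta\in G$.* We claim that every main iteration starts at a point that is regular in chart I and has $z_1,z_2\in[\frac12,2]$. This holds initially. If it holds for one main iteration, Lemmas 3.2, 3.3 and 3.8(1) show that its iterates are positive and that $\delta^2\le\tau^2/4+o(1)$ at iterate $(3)$. Where the loop ends, $u/(\lambda\nu)=w/p$, with $7/8\le w_i\le8/7$ and with $p$ bounded as above. So the claim holds for the next iteration. This proves item 1.

*The run for $\theta\in W$.* Lemmas 3.3 and 3.8(2) apply to the first main iteration. The loop does not end at iterate $(1)$, by Lemma 3.3(2). It does not end at iterate $(2)$, where $x_2s_2<0$. It ends at iterate $(3)$, which is regular in chart II and has $z_1,z_2\in[\frac12,2]$ for the next main iteration.

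From then on, the preceding induction applies in chart II. In particular, $s_1=-p_1/\eta\le-1$.

In chart II we have $u=O(\nu)$ at the start of each later main iteration. Hence, as $\nu\to0$, the vector $x$ tends to the point with $x_1=0$, $x_2=1/\eta$, all sources equal to $0$, and receivers equal to $1-\beta_j/(K\eta)>0$. This is the feasible vertex reached from the optimum by exchanging $x_1$ for $x_2$. Its objective value is $1/\eta\ge2$. □

## 4 Consequences for numerical tests

We specialize the two theorems to the values used in [5, Sect. 4].

**Corollary 4.1** *There is an absolute constant $C$ such that, for every large $n$, some LO problem with $n$ variables and three constraints has the following properties for every $\epsilon\in(0,1]$. Algorithm 1 succeeds in $O(\log(n/\epsilon))$ Newton steps for every $\theta\in[0.4,0.7]$. It succeeds for no $\theta\in[C/n,\,0.39]$.*

*Proof* Apply Theorem 3.7 with $U=(0.39,0.71)$. In that construction the initial residuals have norm at most $\sqrt n$, and $x^Ts\le\frac87n\nu$ at the start of each main iteration. □

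On these problems, a rule that reduces $\theta$ after each failure, starting from $0.3$ say, must continue down to the order $1/n$. The successful run then takes $\Omega(n\log(n/\epsilon))$ iterations, although $\theta=0.5$ needs only $O(\log(n/\epsilon))$.

**Corollary 4.2** *For each subset $G$ of $\{0.4,0.5,0.6,0.7\}$ there is a rational LO problem on which Algorithm 1 stops for all four values, with at most two centering steps per main iteration. It succeeds for the values in $G$. For the others, its primal output tends to a non-optimal vertex as $\epsilon\to0$.*

*Proof* Apply Theorem 3.9 with $W$ the complement of $G$ among the four values. □

The residuals, the duality gap and the final proximity all pass the algorithm's tests in the wrong runs. A check of the signs of $s$ exposes them. These examples do not suggest that the Netlib results reported in [5] are incorrect.

## 5 Conclusions and remarks

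The guarantee of [5] for $\theta$ of order $1/n$ cannot be extended to an interval of larger order, even among problems with three constraints on which all the tested values of $\theta$ succeed. Above $C/n$, the successful values can form any prescribed finite union of separated open intervals. Without a sign test, correct and incorrect termination can be assigned to arbitrary disjoint compact sets of parameters. Both results hold for every KF satisfying Lemma 2.1.

We have not estimated $C$, $n_0$, or the size of the problem in Theorem 3.9, and the approximation arguments presumably make them very large. It would be interesting to know how many connected components $S$ can have for a given $n$, and the smallest $n$ for which $S$ can be disconnected.
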